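\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{topsep=4pt,itemsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem (informal)}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bfseries When Does Decentralization Cost Regret?\\ A Classification of Multiplayer Bandit Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study teams of $m$ players who repeatedly choose among $K$ arms against an oblivious adversary. Each player sees a private signal, the team reward is a general function of the arms and the adversary's outcome, and players can communicate only by colliding. When the team earns the sum of the observed rewards, Bubeck, Li, Peres and Sellke conjectured that regret $\Omega(T^{2/3})$ is unavoidable, and Gan recently achieved $\widetilde O(\sqrt T)$.

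We determine when each rate is correct. For finite collision games satisfying four regularity conditions, the minimax regret is $0$, $\Theta(\sqrt T)$, $\widetilde\Theta(T^{2/3})$ or $\Theta(T)$. A linear-algebraic test, \emph{local separability}, decides between the middle cases. The upper bounds use neither collision information nor shared randomness, and the lower bounds allow both. In particular, the exponent $2/3$ is correct for every nonlinear monotone function of the number of successful players, although a central learner has regret $\Theta(\sqrt T)$. With announced collisions there are exactly five rates, one of which is $T^{2/3}/\log^{1/3}T$. When communication is instead paid for by the bit, we classify all finite two-player games, with no regularity condition.

The proof has three ingredients: (i) a learner that communicates $O(\sqrt T)$ bits in any locally separable game; (ii) a simulation of this communication through jammed collisions, at constant cost per bit; and (iii) a Gap-Hamming lower bound for arbitrary finite correlated sources.
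\end{abstract}

\section{Introduction}

Two radios share three wireless channels whose availability changes arbitrarily. In each slot, each radio picks a channel and learns only whether its own packet got through. If they pick the same channel, both packets are lost. Can they learn as fast as one controller operating both radios? We show that the answer depends on their goal. If they count delivered packets, they can. If they need both packets to arrive, or at least one, they cannot.

The first goal gives the adversarial multiplayer bandit problem without collision information. Bubeck, Li, Peres and Sellke~\cite{BLPS} obtained sublinear regret for it. They put lower bounds first among their open problems and conjectured regret $\Omega(T^{2/3})$ for two players. Gan~\cite{Gan} refuted the conjecture with a strategy of regret $O(m^{3/2}\sqrt{KT}\log^2(KmT))$.

The question behind the conjecture remains: if players must pay for the information they exchange, which learning problems become harder? For one learner, the classification of partial-monitoring games~\cite{BFPRS,LS19} reads the minimax rate from the rewards and the feedback. We prove a counterpart for teams.

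\begin{informal}
In a regular finite collision game, the players can achieve regret $O(\sqrt T)$ exactly when a central learner can do so while reading only one player's signal per round. Every other centrally learnable game has minimax regret $\widetilde\Theta(T^{2/3})$.
\end{informal}

Table~\ref{tab} shows the consequences for the standard feedback model.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Team reward & Collisions & Central learner & Decentralized players\\
\midrule
Sum, $m=2$ & announced & $\Theta(\sqrt T)$ & $O(\sqrt{T\log T})$~\cite{BLPS}\\
Sum & hidden & $\Theta(\sqrt T)$ & $O(\sqrt T\log^2T)$~\cite{Gan}\\
\midrule
Sum & either & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$\\
Nonlinear & hidden & $\Theta(\sqrt T)$ & $\widetilde\Theta(T^{2/3})$\\
Nonlinear & announced & $\Theta(\sqrt T)$ & $\Theta(T^{2/3}/\log^{1/3}T)$\\
\bottomrule
\end{tabular}
\caption{Regret for fixed $2\le m<K$. The last three rows are Corollary~\ref{cor}.}\label{tab}
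\end{table}

\subsection{Model and main results}

A \emph{team game} has $m\ge2$ labeled players, $K\ge2$ arms, a finite set $\cZ$ of outcomes and a finite set $\cY$ of signals. A \emph{profile} is an element of $\cA=[K]^m$. The game specifies a team reward $r(a,z)\in[0,1]$ and signal laws $\phi_i(\cdot\mid a,z)$. The game, the horizon $T$ and the round number are common knowledge.

An adversary fixes $z_1,\dots,z_T$. In round $t$ the players choose a profile $A_t$, and player $i$ observes only $Y_{i,t}\sim\phi_i(\cdot\mid A_t,z_t)$. These draws are conditionally independent. The regret is
\[
 \max_{a\in\cA}\sum_{t=1}^T r(a,z_t)-\E\sum_{t=1}^T r(A_t,z_t).
\]
All implicit constants, including those in $\lesssim$ and $\asymp$, may depend on the game.

Write $r_a=r(a,\cdot)\in\mathbb R^{\cZ}$, and call $a,b$ \emph{equivalent} if $r_a=r_b$. For a distribution $\nu$ on $\cZ$, put $r_a(\nu)=\ip{r_a,\nu}$, and let $O(\nu)$ be the set of maximizing profiles. The game is \emph{trivial} if some profile is optimal for every outcome. A \emph{tie} is a fully supported $\nu$ for which the affine hull of $\{r_a:a\in O(\nu)\}$ is a line. Its \emph{direction} is any nonzero difference of these vectors. For $B\subseteq\cA$, define
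\begin{align*}
 V(B)&=\operatorname{span}\Big\{z\mapsto\prod_i\phi_i(y_i\mid a,z):a\in B,\ y\in\cY^m\Big\},\\
 V_1(B)&=\operatorname{span}\{z\mapsto\phi_i(y\mid a,z):a\in B,\ i\in[m],\ y\in\cY\}\subseteq V(B).
\end{align*}
The first space contains the quantities that can be estimated from joint signals. The second contains those that can be estimated by adding one-player statistics. We call the game
\begin{itemize}
\item \emph{observable} if the direction of every tie $\nu$ lies in $V(\cA)$;
\item \emph{locally observable} if it always lies in $V(O(\nu))$;
\item \emph{locally separable} if it always lies in $V_1(O(\nu))$.
\end{itemize}
The first two conditions are the classical ones for a single learner.

In a \emph{collision game}, $K\ge m$, and a player who shares its arm receives the signal $0\in\cY$. If player $i$ is alone on arm $k$, its signal has a law $\psi_i(\cdot\mid k,z)$, which may also produce $0$. If it never does, collisions are \emph{announced}. Let $R_T^*$ be the minimax regret when each player uses only its own signals and private randomness. An outcome is \emph{silent} if, under it, every signal is surely $0$ and all profiles earn the same reward. Our regularity conditions are as follows.
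\begin{enumerate}[label=(H\arabic*)]
\item \emph{Players can listen.} For every non-silent $z$, player $j$ and profile $a$, there are an equivalent profile $a'$ and an arm $k\notin\{a'_i:i\ne j\}$ with $\psi_j(0\mid k,z)<1$.
\item \emph{Collisions cost.} For fully supported $\nu$, every profile in $O(\nu)$ is collision-free.
\item \emph{Nondegeneracy.} Suppose $a,a',a''$ are collision-free, $a'$ differs from $a$ exactly at player $i$, and $a''$ exactly at player $j\ne i$. Then $r_{a'}-r_a$ and $r_{a''}-r_a$ are linearly independent.
\item \emph{Signals can be independent.} There is a distribution $\mu$ on $\cZ$ such that, under any profile $a$ and $z\sim\mu$, the $m$ signals are independent, and every signal that a player can receive under $a$ has positive probability.
\end{enumerate}

\begin{theorem}[Main result]\label{main}
For every collision game satisfying (H1)--(H4),
\begin{equation}\label{cases}
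 R_T^*=\begin{cases}
 0&\text{if it is trivial},\\
 \Theta(\sqrt T)&\text{if it is nontrivial and locally separable},\\
 \Omega(T^{2/3}/\log^{1/3}T)\text{ and }O(T^{2/3})&\text{if it is observable, not locally separable},\\
 \Theta(T)&\text{if it is not observable}.
 \end{cases}
\end{equation}
The upper bounds in~\eqref{cases} need only (H1). The lower bounds hold even if the players have shared randomness and are told when they collide.

If collisions are announced, the third case splits into two: $R_T^*=\Theta(T^{2/3}/\log^{1/3}T)$ if the game is locally observable, and $R_T^*=\Theta(T^{2/3})$ otherwise.
\end{theorem}

\begin{corollary}\label{cor}
Let $2\le m<K$ and $\cZ=\{0,1\}^K$, and let a player alone on arm $k$ observe $z_k$. The team earns $f(\sum_{k\in S}z_k)$, where $S$ is the set of singly occupied arms and $f:\{0,\dots,m\}\to[0,1]$ is nondecreasing and nonconstant. A central learner has minimax regret $\Theta(\sqrt T)$.
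\begin{enumerate}[label=(\roman*)]
\item If $f$ is affine, then $R_T^*=\Theta(\sqrt T)$. This also holds for arm rewards in $[0,1]$.
\item Otherwise $T^{2/3}/\log^{1/3}T\lesssim R_T^*\lesssim T^{2/3}$. With announced collisions, the lower bound is the exact order.
\end{enumerate}
\end{corollary}

The criterion is not specific to collisions. In an arbitrary team game, a \emph{board algorithm} has public coins and a public board, which together determine $A_t$. After each round there is a possibly empty \emph{session} in which bits are written on the board. The coins and earlier bits determine whether the session continues and who writes next. The writer may use its own signals. Let $P_T^*$ be the minimax value of regret plus the expected number of bits written.

\begin{theorem}[Priced communication]\label{priced}
For every two-player team game, and every $m$-player team game satisfying (H4), $P_T^*$ is respectively $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ and $\Theta(T)$ in the four cases of~\eqref{cases}.
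\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}[label=(\arabic*)]
\item \emph{Scope.} Rewards need not be observed, and rewards and signals may depend on the players' identities. For example, suppose $|\cY|,|\cZ|\ge2$, all signal laws $\psi_i$ have full support, and colliding profiles earn zero. Then (H1)--(H4) hold for almost every choice of the remaining rewards.
\item \emph{Constants.} These are results about the dependence on $T$. Corollary~\ref{cor}(i) shows that the logarithms in~\cite{Gan} are unnecessary for fixed $m,K$. Our constants are at least exponential in $m$, so we do not improve that paper's dependence on $m$ and $K$. Like its strategy, ours uses a fixed table obtained by the probabilistic method.
\end{enumerate}

\subsection{Why separability decides the rate}

Regret $O(\sqrt T)$ requires comparing nearly optimal profiles to accuracy $T^{-1/2}$, while paying for only $\widetilde O(\sqrt T)$ bits. If the comparison is a sum of one-player statistics, each player can accumulate its part and occasionally report a rounded total. Otherwise the team needs a joint statistic, such as how often both radios succeed together. Estimating one to accuracy $\eps$ takes order $\eps^{-2}$ bits, however many samples are available. Balancing this cost against $\eps T$ gives $T^{2/3}$. The hard instances are i.i.d., so the obstruction is different from the cost of switching arms.

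\subsection{Related work}

\paragraph{Multiplayer bandits.}
See~\cite{BP} for a survey. The closest results are those of~\cite{BLPS,Gan}, which concern the sum of rewards. From Gan~\cite{Gan} we take the principle of charging delays only to rounds with available reward. We also take the outline of initialization: private identifiers, a short candidate list, and a private index into a public table. The last device goes back to Newman~\cite{New} and is also used in~\cite{BLPS}.

\paragraph{Partial monitoring.}
The single-learner classification is due to several authors; see~\cite{CLS,BFPRS,LS19}. Our exploration rule adapts the minimax and water-transfer arguments of Lattimore and Szepesv\'ari~\cite{LS20}. Our refresh rule is a variant of the shrinking dartboard~\cite{GVW}.

\paragraph{Communication complexity.}
Chakrabarti and Regev~\cite{CR} proved the linear Gap-Hamming bound. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} obtained sharp bounds for estimating binary and Gaussian correlations. We need arbitrary finite supports, including those containing no $2\times2$ rectangle. For this we extend the coordinate-by-coordinate Fourier argument of Rao and Yehudayoff~\cite{RY} from independent to correlated inputs.

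\section{Overview of the strategy and of the proof}

\paragraph{A learner that rarely communicates.}
The players hold additive shares of an exponential-weights score. They act on a stale public version $\tilde q_t$ of its distribution $q_t$. After playing a profile of probability $p$, they refresh with probability $\gamma/p$. The total refresh probability is then the constant $|\cA|\gamma$, whatever the history. This gives $\E\tilde q_t=\E q_t$. The lazy learners of~\cite{BLPS,Gan} make the estimates independent of the stale choice; here that is unnecessary, and corrupted observations are easy to tolerate.

\paragraph{A board made of collisions.}
A nonzero signal proves that no other player is on the same arm. This yields error-free acknowledgments. Step counters modulo three, in the manner of a network synchronizer~\cite{Awe}, simulate the board at constant expected cost per bit. The players need not agree on when a session ends. Removing the public coins costs a further $O(\sqrt T)$.

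\paragraph{The lower bound.}
If local separability fails, we perturb a tie without changing any individual signal law under the optimal profiles. A strategy with regret $R$ yields a protocol with $2^{O(R\log T)}$ transcripts. It must detect the sign of the perturbation, and our Gap-Hamming bound limits how well it can.

\paragraph{Open problems.}
We do not know whether (H3) and (H4) can be removed from Theorem~\ref{main}. Without announced collisions, the third case of~\eqref{cases} leaves a gap of $\log^{1/3}T$.

\paragraph{Organization.}
Sections~\ref{s:learn}--\ref{s:init} construct the strategy. Section~\ref{s:lower} proves the main lower bound, and Section~\ref{s:main} proves the results above. Appendix~\ref{app} gives the sharper upper bound for announced collisions.

\section{The learner on a board}\label{s:learn}

Put $N=|\cA|$. Call $\nu$ \emph{generic} if it has full support and $r_a(\nu)\ne r_b(\nu)$ for all inequivalent $a,b$. Let $\Pi$ be the set of profiles optimal for some generic $\nu$. Generic distributions are dense, so every outcome sequence has a best profile in $\Pi$. A distribution on profiles is \emph{balanced} if equivalent profiles have equal probability.

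We allow faults. Before each round, depending on the past $\cF_t$, the round may be declared \emph{spoiled}. Its signals and its reward in $[0,1]$ are then arbitrary. They may depend on $A_t$, but not on coins drawn later.

\begin{proposition}\label{p:board}
Put $Q_T=\sqrt T$ if the game is locally separable, and $Q_T=T^{2/3}$ if it is only observable. There is a board algorithm with the following properties, on every sequence of at most $T$ outcomes and under any faults.
\begin{enumerate}[label=(\roman*)]
\item The law of $A_t$ given $\cF_t$ is balanced.
\item The expected number of bits is $O(Q_T)$.
\item The expected regret against each fixed $a^*\in\Pi$ is $O(Q_T+\E\#\{\text{spoiled rounds}\})$.
\end{enumerate}
\end{proposition}

\subsection{Exploration}

\begin{lemma}\label{l:path}
Let $\nu$ be generic, $b\in O(\nu)$ and $a\in\Pi$. Put $B_a=\{c:r_c(\nu)\ge r_a(\nu)\}$. Then $r_a-r_b$ is a possibly empty sum of directions of ties $\nu'$ with $O(\nu')\subseteq B_a$. In particular, every nontrivial game has a tie.
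\end{lemma}
\begin{proof}
Consider the finitely many subspaces $L\subset\mathbb R^{\cZ}$ orthogonal to two linearly independent reward differences. Each $L+\mathbb R\nu$ is a proper subspace. Since $a$ is optimal on a relatively open subset of the simplex, we can choose a generic $\nu_a$ outside all of them with $a\in O(\nu_a)$.

The segment from $\nu_a$ to $\nu$ avoids every $L$. Hence the optimal reward vector changes only at finitely many ties in its interior, and the changes telescope to $r_b-r_a$. If $c$ is optimal at an interior point, then $r_c(\nu_a)\le r_a(\nu_a)$ forces $r_c(\nu)\ge r_a(\nu)$. Finally, in a nontrivial game $\Pi$ contains inequivalent profiles, so some sum is nonempty.
\end{proof}

Assume local separability until the last paragraph of this section. An \emph{estimator} is a function
\[
 G(a;c,y)=\sum_{i=1}^m G_i(a;c,y_i),\qquad a\in\Pi,\ c\in\cA,\ y\in\cY^m,\qquad |G_i|\le D,
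\]
such that, for every $z$, the quantity $\sum_c\E_{c,z}G(a;c,Y)-r(a,z)$ does not depend on $a$. Here $\E_{c,z}$ averages over the signals, and $D\ge1$ is a constant fixed in the next proof.

\begin{lemma}\label{l:explore}
For every distribution $q$ on $\Pi$, $\lambda>0$ and $0<\gamma\le1/(2N)$, there are a balanced distribution $p\ge\gamma$ and an estimator $G$ such that, for all $z$,
\begin{equation}\label{explore}
 \ip{q-p,r(\cdot,z)}+\lambda\sum_{c\in\cA}\sum_{a\in\Pi}\frac{q(a)}{p(c)}\E_{c,z}G(a;c,Y)^2
 \le N\gamma+2N^3m^2D^2\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Fix a generic $\nu$ and $b\in O(\nu)$. Lemma~\ref{l:path} gives $r_a-r_b\in V_1(B_a)$. So there is an estimator with $G(a;c,\cdot)=0$ for $c\notin B_a$. Only finitely many triples $(a,b,B_a)$ occur, so one bound $D$ serves for all $\nu$. Take
\[
 p=(1-N\gamma)\sum_a q(a)\operatorname{Unif}(B_a)+\gamma\ind .
\]
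This distribution is balanced, and $\sum_c(q(c)-p(c))r_c(\nu)\le N\gamma$. Also $q(a)/p(c)\le2N$ for $c\in B_a$. Thus~\eqref{explore} holds on average over $z\sim\nu$.

The admissible pairs $(p,G)$ form a compact convex set, on which the left side of~\eqref{explore} is continuous and convex. The minimum of its $\nu$-average is continuous in $\nu$, so the averaged bound can be met for every $\nu$. The minimax theorem gives one pair that works for all $z$.
\end{proof}

\subsection{The algorithm}

Let $\sigma(x)_a=e^{x_a}/\sum_{b\in\Pi}e^{x_b}$. Fix a small constant $\delta\le1/(4m)$, and put $\gamma=1/(2N\sqrt T)$ and $\eta=\delta\gamma/D$. Player $i$ keeps a private vector $x^i_t\in\mathbb R^\Pi$, initially zero. Write $x_t=\sum_ix_t^i$ and $q_t=\sigma(x_t)$. The public state is a distribution $\tilde q_t$, initially uniform on $\Pi$, and an age $W_t$, initially zero. Round $t$ proceeds as follows.
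\begin{enumerate}
\item Take $(p_t,G_t)$ from Lemma~\ref{l:explore} with $q=\tilde q_t$ and $\lambda=\lambda_t:=2\eta e^{W_t/2}$. Draw $A_t\sim p_t$ and put $h_t=\gamma/p_t(A_t)\le1$.
\item Player $i$ sets $u^i_t=(\delta/D)\,G_{t,i}(\cdot\,;A_t,Y_{i,t})$ and $x^i_{t+1}=x^i_t+h_tu^i_t$.
\item With probability $h_t$, using a public coin, \emph{refresh} $\tilde q$ by Lemma~\ref{l:refresh} and set $W_{t+1}=0$. Otherwise set $\tilde q_{t+1}=\tilde q_t$ and $W_{t+1}=W_t+h_t$.
\end{enumerate}
The refresh uses the randomized telescoping of Rhee and Glynn~\cite{RG}.

\begin{lemma}\label{l:refresh}
If $\delta$ is small enough, a session of expected length $O(1+W_t)$ produces a distribution $\tilde q_{t+1}\ge q_{t+1}/2$ with conditional mean $q_t+(q_{t+1}-q_t)/h_t$.
\end{lemma}
\begin{proof}
Put $u_t=\sum_iu_t^i$. The required mean is $\rho(x_t,u_t)$, where
\[
 \rho(x,u)=\sigma(x)+\frac{\sigma(x+h_tu)-\sigma(x)}{h_t}
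 =\sigma(x)+\int_0^1\sigma'(x+sh_tu)\,u\,ds .
\]
The coordinates of $\rho$ sum to one. Consider the region $\|x-x_{t+1}\|_\infty,\|u\|_\infty\le2m\delta$. Every argument of $\sigma$ above is within distance $1$ of $x_{t+1}$. There $\sigma_a$ and its first two derivatives are $O(q_{t+1}(a))$. Hence $\rho_a$ is $O(q_{t+1}(a))$-Lipschitz on the region, uniformly in $h_t$ and $\delta$. Also $\rho(x_{t+1},0)=q_{t+1}$.

Let $\rho^{(k)}$ be the value of $\rho$ after every $x^i_t$ and $u^i_t$ is rounded down to multiples of $2^{-k}\delta$. Draw a public integer $k\ge1$ with probability $2^{-k}$ and set
\[
 \tilde q_{t+1}=\rho^{(0)}+2^k\big(\rho^{(k)}-\rho^{(k-1)}\big).
\]
Its mean telescopes to $\rho(x_t,u_t)$. The Lipschitz bound gives $|\tilde q_{t+1}(a)-q_{t+1}(a)|\lesssim\delta q_{t+1}(a)$, so the difference is at most $q_{t+1}(a)/2$ for small $\delta$.

The level-zero rounding of $x^i_t$ differs from the one last written (initially zero) by at most $(W_t+2)\delta$ per coordinate. Player $i$ writes these differences in unary. It then writes the level-zero rounding of $u^i_t$, and $k$ further binary digits of every coordinate. The length is $O(1+W_t+k)$, and $\E k=2$.
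\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:board}]
Part (i) holds by construction. On every history,
\begin{equation}\label{hazard}
 \E[h_t\mid\cF_t]=\sum_c p_t(c)\frac{\gamma}{p_t(c)}=N\gamma .
\end{equation}

\emph{The error has mean zero.} Put $e_t=\tilde q_t-q_t$. Given everything through step 2, Lemma~\ref{l:refresh} shows that $e_{t+1}$ has mean $(1-h_t)e_t$. By~\eqref{hazard}, $\E e_{t+1}=(1-N\gamma)\E e_t$. Since $e_1=0$, we have $\E e_t=0$ for all $t$.

\emph{The age is small.} For $0\le h\le1$ we have $(1-h)e^{h/2}\le1-h/2$. Therefore
\[
 \E e^{W_{t+1}/2}\le N\gamma+(1-N\gamma/2)\E e^{W_t/2},
\]
and induction gives $\E e^{W_t/2}\le2$. Each round thus costs $O(\gamma)$ bits in expectation, proving (ii). Since the last refresh, $x_t$ has moved by at most $m\delta W_t$ in each coordinate. Hence $q_t\le2e^{W_t/2}\tilde q_t$, that is, $\eta q_t\le\lambda_t\tilde q_t$.

\emph{Regret.} Put $r_t=r(\cdot,z_t)$ and $\hat r_t=G_t(\cdot\,;A_t,Y_t)/p_t(A_t)$. Then $x_{t+1}=x_t+\eta\hat r_t$ and $\|\eta\hat r_t\|_\infty\le1$. Applying $e^s\le1+s+s^2$ to the potential $\log\sum_ae^{x_t(a)}$ gives, on every path,
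\begin{equation}\label{hedge}
 \sum_t\xi_t\le\frac{\log N}\eta,\qquad
 \xi_t:=\hat r_t(a^*)-\ip{q_t,\hat r_t}-\eta\ip{q_t,\hat r_t^2}.
\end{equation}
In an unspoiled round, the conditional expected regret is
\begin{align*}
 r_t(a^*)-\ip{p_t,r_t}
 &=\E[\xi_t\mid\cF_t]-\ip{e_t,r_t}+\ip{\tilde q_t-p_t,r_t}+\eta\E[\ip{q_t,\hat r_t^2}\mid\cF_t]\\
 &\le\E[\xi_t\mid\cF_t]-\ip{e_t,r_t}+O(\gamma+\lambda_t),
\end{align*}
by~\eqref{explore}. In a spoiled round the same upper bound holds with an additional $O(1)$. Indeed, $\E[\|\hat r_t\|_\infty\mid\cF_t]\le NmD$ for arbitrary signals, and $|\xi_t|\le3\|\hat r_t\|_\infty$.

Since $r_t$ is fixed in advance, $\E\ip{e_t,r_t}=0$. Summing, and using~\eqref{hedge} and $\E\lambda_t\le4\eta$, proves (iii).

\emph{Observable games.} Here we use forced exploration as in~\cite{CLS}. Fix $b\in\Pi$. Lemma~\ref{l:path} gives a function $G$ of the joint signal, bounded by some $D$, with $\sum_c\E_{c,z}G(a;c,Y)=r(a,z)-r(b,z)$. Choose it identically for equivalent $a$. With probability $\gamma=T^{-1/3}$, play a uniform profile, write all signals on the board, and put $\hat r_t=NG/\gamma$. Otherwise draw $A_t\sim q_t$ and put $\hat r_t=0$. Update $x_{t+1}=x_t+\eta\hat r_t$, with $\eta=T^{-2/3}/(ND)$. Now $q_t$ is public and balanced, and $O(\gamma T)$ bits are written in expectation. By~\eqref{hedge}, the regret is $O(1/\eta+\eta T/\gamma+\gamma T)$, plus $O(1)$ per spoiled round as before.
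\end{proof}

\section{Communication through collisions}\label{s:comm}

Assume (H1), and for now allow public coins. Player 1 is the \emph{coordinator}, and the others are \emph{followers}. The strategy starts in a round $\tau$ known only to the coordinator.

\begin{proposition}\label{p:comm}
There is a strategy with public coins whose expected regret on rounds $\tau,\dots,T$, against each $a^*\in\Pi$, is $O(Q_T)$.
\end{proposition}

Run the algorithm of Proposition~\ref{p:board} virtually from round $\tau$, on the signals that the players actually receive, with all sessions completed instantly. Let $A_t$ denote its profile. Add an opening session in which the coordinator writes $\tau$.

Number the \emph{steps} consecutively. There is one step for each written bit, and one \emph{closing step} at the end of each nonempty session. Let $b_{i,n}$ be the bit that player $i$ writes at step $n$, or $0$ if it writes none. A step is \emph{due} once its session has opened.

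Player $i$ has a counter $n_i$, initially $1$, and knows all bits of earlier steps. It is \emph{busy} if step $n_i$ is due. By replaying the board, it can tell whether it is busy. If so, it knows $b_{i,n_i}$ and whether that step is closing. If not, it knows $A_t$. The coordinator starts awake, and the followers start busy and \emph{asleep}.

In each round, additional public coins give independent uniform choices of $U_t\in[K]^m$, an arm $U'_t$, a sender $I_t\in[m]$ and a tag in $\mathbb Z_3\times\{0,1\}$. The rules are as follows.
\begin{enumerate}
\item A player $i$ who is not busy plays $A_{i,t}$.
\item A busy player $i$ plays $U_{i,t}$, with one exception. It plays $U'_t$ if it is awake, $I_t=i$, and the tag is $(n\bmod3,b_{i,n})$ for some positive $n\in\{n_i-1,n_i\}$.
\item A sleeping player $j$ wakes after a nonzero signal in a round with $U_{j,t}=U_{1,t}$.
\item An awake busy player $j$ \emph{hears} $i=I_t\ne j$ if $U_{j,t}=U_{i,t}$, the tag is $(n_j\bmod3,d)$ for some $d$, and its signal is nonzero. It records $b_{i,n_j}=d$, or $b_{i,n_j}=0$ if the step is closing. After hearing every other player at this step, it increments $n_j$.
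\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{p:comm}]
\emph{Correctness.} We show by induction that whenever $j$ hears $i$ at step $n=n_j$, the recorded bit is correct and $n_i\ge n$. The latter property keeps all counters within one of each other.

If $i$ is not busy, then $n_i=n+1$ is not due, although $n$ is. So $n$ is a closing step and the record is correct. If $i$ is busy, the nonzero signal shows that it left $U_{i,t}$. The tag is then $(n'\bmod3,b_{i,n'})$ with
\[
 n'\in\{n_i-1,n_i\}\subseteq\{n-2,\dots,n+1\}.
\]
Since $n'\equiv n\pmod3$, we have $n'=n$, which gives both claims.

\emph{Progress.} Declare a round spoiled if its outcome is non-silent and some player is busy. This is determined by the past. In every other round, the reward and the signal law are those of $A_t$.

Consider a spoiled round. If some player $j$ is asleep, all counters equal $1$; put $i=1$ and $n=1$. Otherwise let $j$ have the smallest counter $n$, and let $i$ be a player it has not heard at that step. Then $j$ is busy and $n_i\in\{n,n+1\}$.

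For each equivalence class fix a pair $(a',k)$ given by (H1) for $z_t$ and $j$. By balance, $A_t$ is the chosen member $a'$ of its class with probability at least $1/N$. Given this, with probability at least $1/(6mK^{m+1})$ we have $I_t=i$, the tag is $(n\bmod3,b_{i,n})$, and $U_{i,t}=U_{j,t}=k$, while $U'_t$ and all other coordinates of $U_t$ differ from $k$. Then $j$ is alone on $k$, whichever players are busy. With probability bounded below, it receives a nonzero signal and so wakes or hears $i$.

There are at most $m+m^2\cdot\#\{\text{steps}\}$ wakings and first hearings. By Proposition~\ref{p:board}(ii), the expected number of spoiled rounds is therefore $O(Q_T+\log T)$. Part (iii) completes the proof.
\end{proof}

\section{Initialization}\label{s:init}

\begin{proposition}\label{p:init}
Every observable collision game satisfying (H1) has $R_T^*=O(Q_T)$.
\end{proposition}

\subsection{The table and the protocol}

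Take $T$ large, and put
\[
 M=T^3,\quad p_0=K^{-2}(1-1/K)^{m-1},\quad L=\lceil3\log(TK^m)/p_0\rceil,\quad L'=(m+1)L+m.
\]
A \emph{key} is a pair $(i,\kappa)\in[m]\times[M]$, owned by player $i$. A \emph{message} is a triple $(J,\Lambda,s)$, owned by player 1, where $J\in[M]$, $s\in[T]$, and $\Lambda$ is a set of at most $L'$ keys. Keys and messages form the set $\mathcal L$ of \emph{labels}. Write $o(u)$ for the owner of $u$, and put
\[
 n=\lceil3\log(m|\mathcal L|^{m+1})/p_0\rceil=O(\log^2T).
\]

The table has a row for each label $u$: an independent copy of all the public coins of Section~\ref{s:comm}. Let $U^u_{i,t}$ be its copy of $U_{i,t}$. A player $i$ \emph{holding} $u$ plays $U^u_{i,t}$. A player \emph{refutes} $u$ when it receives a nonzero signal on arm $U^u_{o(u),t}$ in round $t$. Nobody else can refute a label while its owner holds it.

\begin{lemma}\label{l:table}
With probability $1-o(1)$, the table has the following property. For every set $S$ of $n$ rounds and all arms $(k_{j,t})_{j\in[m],t\in S}$, there is a set $\Gamma_S$ of at most $(m+1)L$ labels such that, for all $j$ and all $u_1,\dots,u_m,u\notin\Gamma_S$ with $u\notin\{u_1,\dots,u_m\}$, some $t\in S$ satisfies
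\begin{equation}\label{hit}
 U^{u_j}_{j,t}=U^u_{o(u),t}=k_{j,t},\qquad U^{u_i}_{i,t}\ne k_{j,t}\quad(i\ne j).
\end{equation}
\end{lemma}
\begin{proof}
The entries in~\eqref{hit} are distinct coordinates of the table. So a fixed tuple $(j,u_1,\dots,u_m,u)$ fails in all rounds of $S$ with probability at most $e^{-p_0n}$. Tuples with disjoint sets of labels are independent. The probability that some choice of rounds and arms has $L$ disjoint failing tuples is at most
\[
 (TK^m)^n\,(m|\mathcal L|^{m+1})^L\,e^{-p_0nL}\le e^{-p_0nL/3}.
\]
Otherwise, let $\Gamma_S$ consist of the labels in a maximal disjoint family of failing tuples.
\end{proof}

Let $w$ be a sufficiently large constant multiple of $n$, and put $H=(m+1)w$. The protocol is as follows.
\begin{enumerate}
\item Each player privately draws one of its own keys uniformly and holds it. The coordinator also draws $J\in[M]$ uniformly.
\item In the round $s$ after its $H$-th nonzero signal, the coordinator switches to the message $v=(J,\Lambda,s)$. Here $\Lambda$ lists the follower keys that it has not refuted, or is empty if there are more than $L'$.
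\item A follower \emph{adopts} a message $(J',\Lambda',s')$ once its key lies in $\Lambda'$ and it has received $H$ nonzero signals from round $s'$ on, none refuting this message. It breaks ties arbitrarily and adopts only once. It then acts as a sleeping follower of Section~\ref{s:comm}, using that row. In particular, it holds the message while asleep.
\item After $H^2$ nonzero signals from round $s$ on, the coordinator \emph{launches} the strategy of Section~\ref{s:comm} in the next round $\tau$, using row $v$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{p:init}}

\emph{A good event.} Fix a table as in Lemma~\ref{l:table} and an outcome sequence. Draw in advance the signal that each player would receive alone on each arm in each round. By (H1), in a non-silent round each player $j$ has an arm $k_{j,t}$ with $\psi_j(0\mid k_{j,t},z_t)<1$. Call the round \emph{open} if all $m$ corresponding signals are nonzero. These events are independent, with probability bounded below.

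A \emph{window} is a run of $w$ successive non-silent rounds. By a Chernoff bound, with probability $1-O(1/T)$ every window contains $n$ open rounds. Apply Lemma~\ref{l:table} to the first $n$ in each window, and let $\Gamma$ be the union of the resulting sets. It has size $O(T\log T)$ and is independent of the keys and $J$. Except with probability $|\Gamma|(L'+1)/M=O(1/T)$, no chosen key lies in $\Gamma$ or in the list of a message in $\Gamma$, and no message in $\Gamma$ begins with $J$. Work on this event.

\emph{The followers learn $v$.} Consider the execution until the launch or the first adoption of a message other than $v$. Held labels lie outside $\Gamma$ and change at most $m$ times. So any $H$ successive non-silent rounds contain a window without a change. By~\eqref{hit}, in that window each player receives a nonzero signal, and refutes every label that nobody holds and that lies outside the window's set $\Gamma_S$.

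At most $L'$ keys therefore survive in step 2, and they include all followers' keys. A false message listing a follower's key lies outside $\Gamma$. That follower refutes it within the $H$ nonzero signals required in step 3, so no false adoption occurs.

The true message is never refuted by a follower during $[s,\tau)$. That interval contains at least $H^2$ non-silent rounds, so every follower adopts $v$ before launch. None wakes early, since the coordinator holds $v$. At most $H(H+H^2)=O(\log^6T)$ non-silent rounds precede launch, or the horizon if there is no launch.

\emph{One table for all sequences.} As in~\cite{Gan}, define a reference execution in which followers test only $v$, and all players are put in the correct initial state at launch. On the good event it is the actual execution. Fix a sequence $\mathbf z$ and a best profile $a^*\in\Pi$. Let $X_J(\mathbf z)\in[-T,T]$ be the reference regret against $a^*$ from launch on, averaged over keys and signal noise. An execution without a launch contributes zero.

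Now let the table be random, and condition only on its key rows. The variables $X_J(\mathbf z)$, $J\in[M]$, depend on disjoint sets of message rows, so they are independent. Given the history before launch, the coins of row $v$ for rounds $\tau$ onward are fresh. Proposition~\ref{p:comm} therefore bounds every mean by $CQ_T$. Hoeffding's inequality gives
\[
 \Pr\Big(\frac1M\sum_JX_J(\mathbf z)>CQ_T+\sqrt T\Big)\le e^{-T^2/2}.
\]
There are only $|\cZ|^T$ sequences. Hence some table satisfies Lemma~\ref{l:table} and has average at most $CQ_T+\sqrt T$ for all of them. Its actual regret is at most $CQ_T+\sqrt T+O(\log^6T)$, since the complement of the good event costs $O(1)$. \qed

\section{The communication lower bound}\label{s:lower}

\subsection{Gap-Hamming for correlated sources}

Fix $k\ge2$. The pairs $(x,y)\in\mathbb Z_k^2$ with $y-x\in\{0,1\}$ are the edges of a cycle of length $2k$. Let $(X_j,Y_j)$, $j\in[n]$, be independent uniform edges, and let $S$ count the occurrences of $(0,0)$.

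\begin{lemma}\label{l:cycle}
There is $c_0=c_0(k)>0$ such that, for all $A,B\subseteq\mathbb Z_k^n$ and $|\theta|\le\pi$,
\[
 \big|\E[\ind_A(X)\ind_B(Y)e^{\mathrm i\theta S}]\big|\le e^{-c_0\theta^2n}\Pr(X\in A,Y\in B)+2e^{-c_0n}.
\]
\end{lemma}
\begin{proof}
Assume $\theta\ne0$. Put $F_n=\ind_A$ and define
\begin{equation}\label{rec}
 F_{j-1}(x_{<j},y_{\ge j})=\frac12\sum_{x_j\in\{y_j,y_j-1\}}e^{\mathrm i\theta\ind\{x_j=y_j=0\}}F_j(x_{\le j},y_{>j}).
\end{equation}
Then $F_0(y)=\E[\ind_A(X)e^{\mathrm i\theta S}\mid Y=y]$. Call $y$ \emph{bad} if
\[
 |F_0(y)|>\max\{e^{-c_0n},\ e^{-c_0\theta^2n}\Pr(X\in A\mid Y=y)\}.
\]
It suffices to show that $Y$ is bad with probability less than $e^{-c_0n}$. Suppose otherwise.

\emph{A tilted law.} Define $\widetilde P$ by taking $Y$ uniform among bad strings. Then draw each $X_j$ in turn from the two neighbors of $Y_j$, with probabilities proportional to $|F_j|$. Let $\kappa_j\in(0,1]$ be the modulus of the sum in~\eqref{rec} divided by the sum of the two moduli. The $j$-th choice has probability $\kappa_j|F_j|/(2|F_{j-1}|)$. Thus, on the support of $\widetilde P$, we have $x\in A$ and
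\begin{equation}\label{tilt}
 \widetilde P(x\mid y)=\frac{2^{-n}\prod_j\kappa_j}{|F_0(y)|}.
\end{equation}
It follows that $\widetilde\E[\prod_j\kappa_j^{-1}\mid y]\le\Pr(X\in A\mid y)/|F_0(y)|\le e^{c_0\theta^2n}$. By Jensen's inequality,
\begin{equation}\label{cancel}
 \sum_j\widetilde\E\log(1/\kappa_j)\le c_0\theta^2n .
\end{equation}

\emph{A nearly uniform coordinate.} By~\eqref{tilt}, every point has mass at most $e^{2c_0n}(2k)^{-n}$. Since each marginal has entropy at most $n\log k$, both $H(X\mid Y)$ and $H(Y\mid X)$ are at least $n\log2-2c_0n$ under $\widetilde P$. Put $Z_j=(X_{<j},Y_{>j})$. The chain rule, applied in opposite orders, gives
\[
 H(X\mid Y)\le\sum_jH(X_j\mid Y_j,Z_j),\qquad
 H(Y\mid X)\le\sum_jH(Y_j\mid X_j,Z_j).
\]
Together with~\eqref{cancel}, this yields $j$ and a value $\zeta$ of $Z_j$ such that, conditional on $Z_j=\zeta$,
\begin{equation}\label{local}
 \big[2\log2-H(X_j\mid Y_j)-H(Y_j\mid X_j)\big]+\theta^{-2}\,\widetilde\E\log(1/\kappa_j)\le5c_0 .
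\end{equation}
Both terms are nonnegative. The bracket is a continuous function of the law of one edge. It vanishes only if adjacent edges have equal mass, hence only at the uniform law. By compactness, for small $c_0$ every edge has conditional mass at least $1/(4k)$.

\emph{The phases cannot all agree.} Let $\varphi_x$ be an argument of $F_j$ at $Z_j=\zeta$ and $x_j=x$. When $Y_j=y$, the two terms in~\eqref{rec} differ in phase by
\[
 \alpha_y=\varphi_y-\varphi_{y-1}+\theta\ind\{y=0\}.
\]
These numbers sum to $\theta$, so one is at distance at least $|\theta|/k$ from $2\pi\mathbb Z$. This $y$ has conditional probability at least $1/(2k)$. The two choices of $X_j$ then have probabilities $p,1-p\ge1/(4k)$, and
\[
 \kappa_j^2=1-2p(1-p)(1-\cos\alpha_y)\le1-c_1\theta^2
\]
for some $c_1(k)>0$. The second term of~\eqref{local} is thus at least $c_1/(4k)$. This is a contradiction for small $c_0$.
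\end{proof}

\begin{lemma}\label{l:test}
Let $P$ be a distribution on a product of two finite sets. Let $w$ be a signed measure on its support, with both marginals zero. Alice and Bob receive the two coordinates of any finite number of independent samples from $P+\eps w$. Suppose their public-coin protocol has at most $2^\ell$ transcripts for each value of the coins, where $\ell\ge1$. Its acceptance probability $f(\eps)$ satisfies
\[
 |f(\eps)-f(0)|\le C\big(|\eps|\sqrt\ell+1/\sqrt\ell\big)\qquad(|\eps|\le\eps_0),
\]
where $C$ and $\eps_0>0$ depend only on $P,w$.
\end{lemma}
\begin{proof}
View the support as a bipartite graph. Vectors with zero marginals are spanned by the alternating $\pm1$ vectors of its cycles. Changing one cycle at a time, it suffices to compare $P'$ with $P'+\eps w$, where $P'\ge P/2$, $\eps\ne0$, and $w$ alternates on one cycle. Label this cycle as above, with $w(0,0)=1$.

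Choose a multiple $n\asymp\ell$ of $2k$ with $2^\ell(n+1)^{2k}e^{-c_0n}\le1/n$. Put $s_0=n/(2k)$, and let $p_*$ be one quarter of the least positive mass of $P$. Let $j$ be the integer with the sign of $\eps$ and $|j|=\lceil|\eps|n/p_*\rceil$. Put $\lambda=\eps/j\le p_*/n$.

Give Alice and Bob $n$ uniform edges of the cycle, with count vector $\mathbf n$. They exchange their marginal counts. The vector $\mathbf n'=\mathbf n-(S-s_0)w$ has the same marginals and equals $s_0$ on $(0,0)$. Both can therefore compute it by going around the cycle. Its entries are at most $2n$, so $P'-\lambda\mathbf n'\ge0$.

They now generate samples using public coins. With probability $\lambda n$ they take a uniformly chosen input edge. Otherwise they sample publicly from the normalization of $P'-\lambda\mathbf n'$. Given the inputs, these samples are independent, with law
\[
 \lambda\mathbf n+P'-\lambda\mathbf n'=P'+\lambda(S-s_0)w .
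\]
They run the given protocol on them. The two acceptance probabilities to be compared are those conditional on $S=s_0$ and on $S=s_0+j$.

For fixed coins, the acceptance event $E$ is a disjoint union of at most $2^\ell(n+1)^{2k}$ rectangles. Lemma~\ref{l:cycle} gives $|\E\ind_Ee^{\mathrm i\theta S}|\le e^{-c_0\theta^2n}+2/n$. By Fourier inversion,
\[
 |\Pr(E,S=s_0+j)-\Pr(E,S=s_0)|\le\frac1{2\pi}\int_{-\pi}^\pi|j\theta|\Big(e^{-c_0\theta^2n}+\frac2n\Big)d\theta\lesssim\frac{|j|}n .
\]
The same holds when $E$ is the sure event. Since $\Pr(S=s_0)\asymp n^{-1/2}$, the two acceptance probabilities differ by $O(|j|/\sqrt n)$, as required.
\end{proof}

\subsection{Simulating a nonseparable game}

Fix a tie $\nu$, with $O=O(\nu)$, whose direction $r_a-r_b$ lies outside $V_1(O)$. Choose $v\perp V_1(O)$ with $\ip{v,r_a-r_b}=1$. Constants belong to $V_1(O)$, so $\nu_\eps=\nu+\eps v$ is a distribution for small $|\eps|$. Draw the outcomes independently from $\nu_\eps$.

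Let $\Delta_\eps(c)=\max_{c'}r_{c'}(\nu_\eps)-r_c(\nu_\eps)$. For $\eps>0$ and every profile $c$,
\[
 \Delta_\eps(c)+\Delta_{-\eps}(c)\ge r_a(\nu_\eps)+r_b(\nu_{-\eps})-2r_c(\nu)\ge\eps .
\]
A strategy with worst-case regret at most $R$ has $\sum_t\E_\eps\Delta_\eps(A_t)\le R$ for every $\eps$. Let $d_t$ be the total variation distance between the laws of $A_t$ under $\eps$ and $-\eps$. Then
\begin{equation}\label{two}
 2R\ge\eps\sum_t(1-d_t),\qquad \E_0\#\{t:A_t\notin O\}\lesssim R .
\end{equation}

Consider protocols with a board and private coins, in which each round is publicly declared to be of one of two kinds before its signals are drawn. In a \emph{loud} round the profile is public. In a \emph{quiet} round it lies in $O$, and each player $i$ knows its own laws $\phi_i(\cdot\mid A_t,z)$, $z\in\cZ$. We generate the signals as follows. In a loud round, draw $z\sim\nu_\eps$ publicly and let each player sample its signal. For quiet rounds we use one of two constructions.

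\paragraph{Two players and a public profile.}
For each $c\in O$, use a separate sequence of independent samples from the joint signal law of $c$ under $\nu_\eps$. This law is $P^c+\eps w^c$. The marginals of $w^c$ vanish because $v\perp V_1(O)$. It is supported within the support of $P^c$ because $\nu$ has full support.

\paragraph{Any number of players, under (H4).}
Write $\nu=(1-\alpha)\nu'+\alpha\mu$, with $\nu'$ a distribution and $0<\alpha<1$. For the current profile, let $\mu_i$ be player $i$'s signal law under $\mu$, and put $g_i^z=\phi_i(\cdot\mid A_t,z)-\mu_i$. Expanding products, the joint signal law under $\nu_\eps$ is
\begin{equation}\label{expand}
 (1-\alpha)\sum_z\nu'(z)\bigotimes_i\phi_i(\cdot\mid A_t,z)+\alpha\bigotimes_i\mu_i
 +\eps\sum_{z,\ |I|\ge2}v(z)\bigotimes_{i\in I}g_i^z\bigotimes_{i\notin I}\mu_i .
\end{equation}
Here $I\subseteq[m]$. The terms with $|I|\le1$ vanish because $v\perp V_1(O)$.

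Let $n_0$ be the number of pairs $(z,I)$ in the last sum. By (H4), there is a constant $\beta>0$ for which all $\mu_i\pm\beta g_i^z$ are distributions. With probability $1-\alpha$, draw $z\sim\nu'$ publicly and sample the signals privately. Otherwise draw a pair $(z,I)$ publicly and uniformly. Give each $i\in I$ a private sign $s_i$, with joint law
\[
 2^{-|I|}\Big(1+\varrho_{z,I}\prod_{i\in I}s_i\Big),\qquad \varrho_{z,I}=\frac{\eps n_0v(z)}{\alpha\beta^{|I|}} .
\]
Player $i\in I$ samples from $\mu_i+\beta s_ig_i^z$, and every other player samples from $\mu_i$. Averaging gives exactly~\eqref{expand}.

\begin{lemma}\label{l:sim}
Suppose a protocol has at most $\ell$ loud rounds, and at most $2^\ell$ transcripts for each value of the public draws. Under either construction, the laws of its public output at $\eps$ and at $0$ are within total variation $O(|\eps|\sqrt\ell+1/\sqrt\ell)$.
\end{lemma}
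\begin{proof}
First replace $\nu_\eps$ by $\nu$ in loud rounds. The relative entropy between the two executions is $O(\ell\eps^2)$, by the chain rule. Pinsker's inequality bounds the change by $O(|\eps|\sqrt\ell)$.

Next replace $\eps$ by $0$ in one source at a time, where sources are indexed by $c$ or by $(z,I)$. In each comparison, regard all other sources and all private coins as public coins. In the first construction, Lemma~\ref{l:test} applies directly.

In the second, choose distinct $i,j\in I$. Alice simulates $i$ and Bob simulates everyone else. They hold uniform signs $X_t,Y_t$ with correlation $\varrho_{z,I}$. They draw the signs in $I\setminus\{i,j\}$ publicly, and set
\[
 s_j=Y_t,\qquad s_i=X_t\prod_{l\in I\setminus\{i,j\}}s_l .
\]
This gives the required law, so Lemma~\ref{l:test} applies again. The number of sources is constant.
\end{proof}

\begin{proposition}\label{p:lower}
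Suppose the game is not locally separable. Under the hypotheses of Theorem~\ref{priced}, $P_T^*\gtrsim T^{2/3}$. In a collision game satisfying (H2)--(H4), every strategy has worst-case regret $\Omega(T^{2/3}/\log^{1/3}T)$, even with shared randomness and collision information.
\end{proposition}
\begin{proof}
Let $R\ge1$ bound the worst-case cost of a strategy. We turn the strategy into a protocol of the above form, with a \emph{load} whose expectation at $\eps=0$ is $O(R)$.

\emph{Priced communication.} Call a round quiet if $A_t\in O$, and loud otherwise. Let the load be the number of loud rounds plus the number of bits. Its expectation is $O(R)$, by~\eqref{two} and because the expected regret under i.i.d.\ outcomes is nonnegative.

\emph{Collision games.} Make the shared randomness public. At $\eps=0$, the private coins, signs and sampling noise of different players are independent. Each player's signals are determined by its private variables and the public record, and each bit is written by one player. So the private variables remain independent given the public record. The same is true of the arms chosen in the next round.

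Let $c_i$ be player $i$'s most likely arm under this conditional law at $\eps=0$. It is a fixed function of the record, which we use for every $\eps$. If $c=(c_i)_i\notin O$, declare the round loud. Otherwise put
\[
 B_i=\{k:(k,c_{-i})\in O\}.
\]
Each player writes whether $A_{i,t}\in B_i$. The round is quiet if all say yes, and loud otherwise. In a loud round all players write their arms.

All reward differences within $O$ are collinear. By (H2) and (H3), at most one $B_i$ has more than one element. Hence $\prod_iB_i\subseteq O$. In a quiet round there is therefore no collision, and each player knows its signal laws. Collision indicators are public in both kinds of round.

Let $\pi$ be the conditional probability of $A_t\notin O$ at $\eps=0$. If $c\notin O$, then $\pi\ge K^{-m}$. If $c\in O$, independence gives $\pi\ge K^{-(m-1)}\Pr(A_{i,t}\notin B_i)$ for each $i$. In either case the round is loud with conditional probability at most $mK^m\pi$. Let the load be the number of loud rounds. Its expectation is $O(R)$ by~\eqref{two}.

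\emph{Truncation.} Fix $t$ and put $n=\lceil CR\rceil$, with $C$ large. Run the protocol until it publishes $A_t$, but abort if the load would exceed $n$. At $\eps=0$, it aborts with probability at most $1/20$.

With priced communication, Lemma~\ref{l:sim} applies with $\ell\asymp n$. In a collision game, a transcript is specified by the times of at most $n+1$ loud rounds, constantly many bits in each, and the output. So the lemma applies with $\ell\asymp n\log T$.

For $C$ large and $\eps$ a small constant multiple of $\ell^{-1/2}$, the output laws at $\pm\eps$ are each within $1/20$ of the law at $0$. Each aborts with probability at most $1/10$, so $d_t\le3/10$. This holds for every $t$, and~\eqref{two} gives $R\gtrsim T/\sqrt\ell$. Substituting the two values of $\ell$ proves the claims.
\end{proof}

\section{Proofs of the main results}\label{s:main}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{priced}]
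The trivial case is immediate, and regret never exceeds $T$. Propositions~\ref{p:board} and~\ref{p:init} give the other upper bounds, and Appendix~\ref{app} gives the improvement for announced collisions. Proposition~\ref{p:lower} gives the lower bound for nonseparable games. The remaining lower bounds are classical and hold for a central learner. We include their short proofs.

\emph{Nontrivial games.} Draw the outcomes independently from a tie $\nu$ with direction $r_a-r_b$. Every strategy earns at most $Tr_a(\nu)$ in expectation. The better of $a,b$ in hindsight earns $Tr_a(\nu)+\frac12\E|\sum_t(r_a-r_b)(z_t)|$. The last term is $\Omega(\sqrt T)$ by the central limit theorem.

\emph{Games that are not observable.} In the derivation of~\eqref{two}, choose $v\perp V(\cA)$. Then $d_t=0$ for a constant $\eps$, so $R\gtrsim T$.

\emph{Games that are not locally observable.} Choose $v\perp V(O)$. Only rounds with $A_t\notin O$ carry information. So the relative entropy of the observed history at $0$ with respect to that at $\pm\eps$ is $O(\eps^2R)$. Taking $\eps$ to be a small multiple of $R^{-1/2}$ gives $d_t\le1/2$, and~\eqref{two} gives $R\gtrsim T^{2/3}$.
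\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The zero outcome is silent. For any other outcome choose $k$ with $z_k=1$. If several players use $k$, move them together to an unused arm. If exactly one does, exchange it with player $j$. Neither operation changes the reward vector, so (H1) holds. The uniform distribution gives (H4).

Let $d\ge1$ be minimal with $f(d)>f(0)$. Consider outcomes that are indicators of $d$-sets $Z$. A profile with singly occupied set $S$ earns $f(d)$ if $Z\subseteq S$, and $f(0)$ otherwise. If $|S|<m$, enlarging $S$ to an $m$-set never lowers the reward and raises it for some such $Z$. This proves (H2).

On these outcomes, distinct $m$-sets give distinct vertices of a cube. Three distinct vertices are never collinear, which proves (H3). Since $K>m$, no $S$ contains every $Z$, so the game is nontrivial.

The reward is a function of the joint signal. The game is therefore locally observable, and a central learner faces an ordinary bandit problem, with regret $O(\sqrt T)$~\cite{ACFS}.

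If $f$ is affine, then $r_a\in V_1(\{a\})$ for every $a$, so the game is locally separable. Otherwise write
\[
 f\Big(\sum_{k\in S}z_k\Big)=\sum_{I\subseteq S}c_{|I|}\prod_{k\in I}z_k,
\]
where $c_j\ne0$ for some $2\le j\le m$. For distinct $m$-sets $S,S'$, the difference of their rewards contains a monomial of degree $j$. Every function in $V_1(\cA)$ is affine, so local separability fails at every tie.

All these checks remain valid with announced collisions, where a lone player observes $z_k+1$. Theorem~\ref{main} now gives the claims for binary outcomes.

For the sum of rewards in $[0,1]$, let each player replace an observed reward $y$ by a private Bernoulli$(y)$ bit. This simulates the binary game with independent random outcomes. It preserves the expected reward of the team and of every fixed profile, so the bound $O(\sqrt T)$ carries over.
\end{proof}

\appendix
\section{Announced collisions}\label{app}

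\begin{proposition}
A locally observable collision game with announced collisions that satisfies (H2) has $R_T^*=O(T^{2/3}/\log^{1/3}T)$.
\end{proposition}
\begin{proof}
\emph{The learner.} By (H2), we may delete colliding profiles from $\cA$ throughout Section~\ref{s:learn}. With $V$ in place of $V_1$, the proof of Lemma~\ref{l:explore} applies to estimators that are arbitrary functions of the joint signal, bounded by $D$.

Put $\beta=T^{-1/3}\log^{2/3}T$, $\gamma=\sqrt{\beta/T}$ and $\eta=\delta\gamma/D$. A public coin \emph{marks} each round with probability $\beta$. Run the algorithm of Section~\ref{s:learn}, calling Lemma~\ref{l:explore} with parameters $\gamma/\beta$ and $\lambda_t/\beta$. In marked rounds put
\[
 h_t=\frac{\gamma}{\beta p_t(A_t)},\qquad \hat r_t=\frac{G_t(\cdot\,;A_t,Y_t)}{\beta p_t(A_t)},
\]
and otherwise put both equal to zero. Player 1 holds the entire score, with $u^1_t=(\delta/D)G_t$. It needs the marked signals only when a refresh occurs. Identity~\eqref{hazard} is unchanged, and second moments grow by a factor $1/\beta$. The proof of Proposition~\ref{p:board} gives $O(\gamma T)$ expected refresh bits and regret
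\[
 O\big(1/\gamma+\gamma T/\beta+\E\#\{\text{spoiled rounds}\}\big).
\]

\emph{Sessions.} A bit can be broadcast exactly in $m-1$ rounds. The players occupy fixed distinct arms, and the writer visits each listener in turn if the bit is $1$. Sessions are executed in order in this way, and their rounds are spoiled. As before, the algorithm continues virtually during them.

\emph{Sending the marked signals.} Group the marked rounds into batches of size $k=\lfloor\log T/(10\log|\cY|)\rfloor$. When a batch is complete, each follower in turn is given the next $|\cY|^k\le T^{1/10}$ session-free rounds. It collides with player 1 in exactly one of them, whose position encodes its $k$ signals. Only that round is spoiled.

If another marked round occurs while this transmission is pending, abandon it and write the batch in a session. Before each refresh, also write the signals of the current batch. Thus player 1 has all the signals it needs.

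Let $S$ be the expected number of session rounds. A transmission is pending for at most $mT^{1/10}\beta T+S$ rounds in expectation, and each is marked with probability $\beta$. Hence
\[
 S\lesssim k\gamma T+k\beta\,(T^{11/10}\beta+S).
\]
Since $k\beta\to0$, this gives $S=O(\sqrt T)$. The regret is therefore
\[
 O\big(\sqrt{T/\beta}+\beta T/k+\sqrt T\big)=O(T^{2/3}/\log^{1/3}T).
\]

Finally, tabulate $T^3$ independent copies of the public coins. Player 1 broadcasts a private uniform index in the first $O(\log T)$ rounds. Hoeffding's inequality and a union bound, as in Section~\ref{s:init}, give one table that adds $O(\sqrt T)$ regret on every sequence.
\end{proof}

\end{document}
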